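# Can the Noise Be Switched Off in Q-learning with Posterior Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that explores by adding noise to its Q-values is often deployed with the noise removed. We ask whether this is safe for PSQL, the posterior sampling algorithm of Agrawal, Agrawal and Azati, whose regret is $\tilde O(H^2\sqrt{SAT})$. Here $S$ and $A$ count states and actions, $H$ is the horizon, and $T=KH$ for $K$ episodes. It is not safe. We construct a deterministic two-state MDP with returns in $[0,1]$ on which PSQL earns nearly $1$ per episode, while the policy that is greedy for its posterior means earns exactly $0$. This can happen after $A^{(1-\eta)H}$ episodes, for any fixed $\eta>0$ and with $A$ polynomial in $H$. Lower confidence bounds and most-played actions fail too, and so does shrinking the noise by any fixed factor.

We then determine how much sampling the mean policy can tolerate. If the learner samples at each step with probability $\varepsilon$ and otherwise acts greedily, the threshold is $\varepsilon=1/H$, up to logarithmic factors. At this rate, with retuned widths, both the learner and its mean policy have regret $\tilde O(H^2\sqrt{SAT})$.

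## 1 Introduction

Online reinforcement learning (RL) measures an agent by the reward it loses while learning an unknown Markov decision process (MDP). When learning stops, one also wants a policy to keep. Q-learning has an obvious candidate, since it maintains estimates $\widehat Q_h(s,a)$ of the optimal Q-values:
$$g_h(s)=\arg\max_a \widehat Q_h(s,a).$$
For optimistic algorithms such as UCBQL (Jin et al., 2018), the greedy policy of the stored table is the policy that is played. A regret bound therefore covers it.

Q-learning with Posterior Sampling (PSQL; Agrawal et al., 2025) separates the two policies. It treats $\widehat Q_h(s,a)$ as the mean of a Gaussian posterior, draws fresh samples at every step, and plays the largest sample. Its regret bound concerns this randomized behavior. The *mean policy* $g$ is a different policy, and a whole trajectory of $g$ may be exponentially unlikely during training.

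One might still expect $g$ to be good. Each posterior is centered at its mean, and the noise seems to serve only exploration. However, the mean at step $h$ is fitted to values computed under uncertainty at step $h+1$. It can favor a move because of an opportunity at the next step that the mean policy will not take. We show that the resulting loss can grow geometrically along an episode.

We make three contributions.

- **Removing the noise can lose all the reward.** The mean policy of PSQL can be a worst possible policy after almost $A^H$ episodes. The same holds for PSQL\*, the variant with no optimistic target. Several other natural ways of reading a policy from the posterior also fail. (See Theorem 2.)
- **The failure persists under infrequent sampling.** A polylogarithmic number of sampled steps per episode is enough to cause it. (See Theorem 3.)
- **One sampled step per episode, on average, is safe.** It also provides enough exploration to recover the regret bound of PSQL, with no additional table. (See Theorem 4.)

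## 2 Our setting and main result

The MDP has $S$ states, $A$ actions, horizon $H\ge2$, and rewards in $[0,1]$. Rewards and transitions may depend on the step. As in Agrawal et al. (2025), the starting states $s_{k,1}$ are arbitrary. The tables at the start of episode $k$ determine the randomized policy $\pi_k$ that is played and the mean policy $g_k$. We compare
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(s_{k,1}),\qquad \mathrm{Reg}^{\rm mean}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{g_k}\big)(s_{k,1}).$$
Fix $\delta\in(0,1/20]$ and put $\chi=\log(10SAT/\delta)$. The notation $\tilde O$ hides powers of $\chi$.

**Theorem 1 (Informal).** *PSQL satisfies no bound of the form $\mathrm{Reg}^{\rm mean}(K)\le \mathrm{poly}(S,A,H,\chi)\sqrt K$. If it samples at each step only with probability $\varepsilon$, such a bound holds for $1/H\le\varepsilon\le O(\log H)/H$ and fails for $\varepsilon\ge(\log H)^6/H$.*

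### 2.1 Related works

| Algorithm | Regret of the played policy | Regret of the greedy policy |
|---|---|---|
| UCBQL, Hoeffding (Jin et al., 2018) | $\tilde O(H^2\sqrt{SAT})$ | same policy |
| Q-EarlySettled-Advantage (Li et al., 2021) | $\tilde O(H\sqrt{SAT}+H^6SA)$ | same policy |
| PSQL (Agrawal et al., 2025) | $\tilde O(H^2\sqrt{SAT})$ | at least $K/\mathrm{poly}(A)$, for $K$ up to $A^{(1-\eta)H}$ **[this work]** |
| $\frac1H$-PSQL **[this work]** | $\tilde O(H^2\sqrt{SAT})$ | $\tilde O(H^2\sqrt{SAT})$ |

*Table 1: Guarantees during learning and with the noise removed.*

Other analyses of randomized Q-learning also concern the played policy (Tiapkin et al., 2023; Wang et al., 2025). To our knowledge, the mean policy of a low-regret posterior sampling Q-learner has not been analyzed.

Bubeck et al. (2009) compare the empirically best arm and the most-played arm as recommendations in bandits. Montenegro et al. (2024) bound the cost of removing the noise from policy gradient methods under Lipschitz assumptions. A different route to a deterministic policy is to learn a pessimistic table (Shi et al., 2022). Our question concerns the table that PSQL already has.

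Two earlier failure modes are related to ours. The QMDP rule of Littman et al. (1995) averages Q-values as though uncertainty will disappear after one step. Coquelin and Munos (2007) use a chain with exits to show that tree search can explore too slowly. Our MDP has a similar shape, but the learner has small regret on it.

Our positive result combines known ideas. Occasional Thompson sampling was studied in bandits by T. Jin et al. (2023). Mixing at rate $1/H$ to preserve trajectories is familiar from Kakade and Langford (2002). Inverse-count bonuses with approximate optimism come from Lee and Oh (2025), and O'Donoghue (2021) connects such bonuses to exponential utilities.

## 3 Algorithm and instance design

### 3.1 Algorithm details

An action that has been played $m$ times has posterior standard deviation $\sigma(m)$, which we call its *width*. We write $\sigma(a)$ for the current width of action $a$. The *standard widths* are those of PSQL:
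$$\sigma(m)=\frac{\sigma}{\sqrt{m+1}},\qquad \sigma^2=64H^3\log(KH/\delta).$$
Let $J$ be an integer in $[6\chi,e^\chi]$. This range contains the choice made for PSQL. Ties are broken by a fixed rule.

> **Algorithm 1: $\varepsilon$-PSQL.** Set all means to $H$ and all counts to $0$. At step $h$, in state $s$:
>
> 1. Draw independent $\xi_a\sim\mathcal N(0,1)$, and toss a coin with heads probability $\varepsilon$.
> 2. On heads, play the action $a$ maximizing $\tilde Q_h(s,a)=\widehat Q_h(s,a)+\sigma(a)\xi_a$. On tails, maximize $\widehat Q_h(s,a)$. Observe $r$ and $s'$.
> 3. Let $\hat a$ maximize $\widehat Q_{h+1}(s',\cdot)+\sigma(\cdot)$. Put $\overline V_{h+1}=\widehat Q_{h+1}(s',\hat a)+M\sigma(\hat a)$, where $M$ is the maximum of $J$ fresh standard Gaussians. Use $\overline V_{H+1}=0$.
> 4. Increase the count of $(h,s,a)$, and call the new count $m$. With $\alpha_m=\frac{H+1}{H+m}$, set $\widehat Q_h(s,a)\leftarrow(1-\alpha_m)\widehat Q_h(s,a)+\alpha_m(r+\overline V_{h+1})$.

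PSQL is the case $\varepsilon=1$ with standard widths. PSQL\* replaces line 3 by $\overline V_{h+1}=\max_a\tilde Q_{h+1}(s',a)$, the winning sample of the next step.

In one positive result we use the *fast widths*
$$\sigma(m)=\frac{(H+1)\chi}{\lambda(m+1)},\qquad \lambda=\sqrt{HSA/K}.$$

### 3.2 Instance details

The *offer MDP* has two states, open and closed. One action is called *wait*, and the other $A-1$ are *exits*. The MDP is specified by numbers $0<D_1\le\dots\le D_H=1$, and the offer at step $h$ is $x_h=1-D_h$.

- In the open state, waiting pays $0$ and leaves the state open.
- In the open state, every exit pays $x_h$ and moves to the closed state.
- The closed state is absorbing and pays $0$.

Exiting immediately is always optimal.

Let $n=\lfloor K/A^{10}\rfloor$. The first $K-n$ episodes, the *warm-up*, start closed. The last $n$ start open. We call the last $\lfloor n/2\rfloor$ episodes *late*. A *late table* is the table at the start of a late episode or after episode $K$. Policy values below are taken from the open state.

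The warm-up only teaches the learner that the closed state is worth nothing. It is unnecessary in an implementation that gives terminal states the value zero.

## 4 Regret analysis

**Theorem 2.** *For every $\eta\in(0,1)$ there is $C$ with the following property. Suppose that $H\ge C$, $A\ge(H\chi)^C$ and $A^{12}\le K\le A^{(1-\eta)H}$. There is an offer MDP on which each of PSQL and PSQL\*, with probability at least $1-\delta$, earns average reward at least $1-\eta$ in the late episodes, while for every late table:*

*(a) the policy $\arg\max_a\{\widehat Q_h(s,a)+t\sigma(a)\}$ has value $0$ for every real $t\le(1-\eta)\sqrt{2\log A}$;*

*(b) the policy that takes the most-played action has value $0$;*

*(c) posterior sampling with all widths multiplied by any $\tau\in[0,1-\eta]$ has value at most $\eta$.*

Part (a) includes the mean policy ($t=0$), the target action $\hat a$ ($t=1$), and all lower confidence bounds ($t<0$).

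For fixed $\delta$ and large $H$, the hypotheses allow $A=H^{3C}$. Alternatively, for any large $K$, they allow $H=\lceil\log K\rceil$ and $A=\mathrm{polylog}(K)$. In that case PSQL has regret $\tilde O(\sqrt K)$, and its mean policy has regret at least $K/\mathrm{polylog}(K)$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that $\varepsilon H\ge C\chi^5$, $A\ge(H\chi)^C$ and $K\ge A^{12}$. There is an offer MDP of optimal value at least $1-1/K$ on which, with probability at least $1-\delta$, the mean policy of $\varepsilon$-PSQL with standard widths has value $0$ for every late table.*

**Theorem 4.** *On every MDP, $\varepsilon$-PSQL satisfies $(1-\varepsilon)^H\,\mathrm{Reg}^{\rm mean}(K)\le\mathrm{Reg}(K)$. Moreover, each of the following holds with probability at least $1-\delta$.*

*(a) With standard widths, $\mathrm{Reg}(K)=\tilde O(\varepsilon^{-1}H^2\sqrt{SAT})$.*

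*(b) With fast widths and $\varepsilon=1/H$, both $\mathrm{Reg}(K)$ and $\mathrm{Reg}^{\rm mean}(K)$ are $\tilde O(H^2\sqrt{SAT})$.*

The positive half of Theorem 1 follows from Theorem 4(a). For the negative half, apply Theorem 3 with $A\approx H^{2C}$ and $\log K\approx(\log H)^{1.1}$.

### 4.1 Challenges and techniques

**The mean policy keeps postponing its exit.** Suppose the exits at step $h$ have width about $w$. Their largest sample is about $x_h+w\sqrt{2\log A}$. Waiting is played, and its mean is lowered, only while it can compete with that sample. If waiting has a narrow posterior, its mean therefore stops well above $x_h$. The learner then exits, but the mean policy waits.

**The loss can grow by almost $\sqrt A$ per step.** Ruling out $A$ exits that are worse by $D_{h+1}$ takes about $A/D_{h+1}^2$ visits. Each visit is one play of wait at step $h$, so waiting has width about $D_{h+1}/\sqrt A$. The exits at step $h$ have width about $D_h$. Waiting is thus the narrow action whenever $D_{h+1}\ll\sqrt A\,D_h$.

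**Our techniques.** The counts at different steps are coupled through stale, random targets. We avoid solving these dynamics. Instead, we apply the learner's own regret inequality starting from each step of the episode. These upper bounds determine the counts accurately enough to prove the lower bounds.

### 4.2 Proof sketch

Full proofs are in Appendix A. The lemmas hold on an event of probability at least $1-\delta$, defined in Appendix B.

Let $\sigma_{k,h}$ be the width of the action played at step $h$ of episode $k$, and let $G_{k,h}$ be the realized return from that step. Let $\overline V_{k,h}$ be the value passed to step $h-1$. At $h=1$, define it as $\max_a(\widehat Q+\sigma)$ for Algorithm 1 and as the winning sample for PSQL\*. We consider PSQL\* only in the setting of Theorem 2.

**(a) One inequality serves all three theorems.**

**Lemma 1 (Approximate optimism).** *There are numbers $U_h(s,a)\in[0,H]$ such that $\widehat Q_h(s,a)+\sigma(a)\ge U_h(s,a)$ at all times. With standard widths, $U=Q^*$. With fast widths, $U\ge Q^*-\lambda H^2/8$. On the offer MDP, $\widehat Q\ge Q^*$ and $\overline V\ge V^*$.*

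**Lemma 2 (One-step error).** *Let $\Lambda=C_0\chi^{3/2}/\varepsilon$, where $C_0$ is an absolute constant. Summing over the visits to any $(s,h)$ up to the end of any episode,*
$$\sum\big(\overline V_{k,h}-r_{k,h}-\overline V_{k,h+1}\big)\le\Lambda\sum\sigma_{k,h}+\frac1{H+1}\sum\big(\overline V_{k,h}-U_h(s,a_{k,h})\big).$$

**(b) The inequality can be started at any step.** In the lower bounds, $X\lesssim Y$ means $X\le(H\chi)^cY$ for an absolute constant $c$, and $X\asymp Y$ means that both directions hold. Since $\varepsilon\ge1/H$ there, $\sigma\asymp\Lambda\asymp1$. For $C$ large enough, any fixed positive power of $A$ exceeds the hidden factors.

**Lemma 3 (Closed state).** *After the warm-up, every $\overline V$ computed at the closed state lies in $[0,\beta]$, where $\beta=A^4/\sqrt K$.*

Consequently, every exit that has been played at $(\text{open},h)$ has mean in $[x_h,x_h+\beta]$. Every width in the open state is at least $\sigma(n)\ge1/\sqrt n\ge A\beta$.

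Let $n_h$ be the number of visits to $(\text{open},h)$ so far. Put $E_h=n_h-n_{h+1}$, with $n_{H+1}=0$. Let $F_h$ be the sum of $\overline V_{k,h}-G_{k,h}$ over these visits, and let $W_h$ be the posterior mean of waiting there.

**Lemma 4 (Cumulative error).** *With $B=11\Lambda\sigma\sqrt A$, at the end of every episode and for every $i$,*
$$\sum_{j\ge i}E_j(D_j-D_i)\le F_i\le B\sum_{j\ge i}\sqrt{E_j}\le B\sqrt{Hn_i}.$$

**(c) Waiting has the largest mean and the smallest width.** For Theorem 2, put $\theta=\eta/10$ and $\zeta=(1-\theta)\sqrt{2\log A}$. Choose
$$D_h=\min\{1,\rho^{h-d}\},\qquad D_1=\sqrt{A/n},\qquad A^{1/5}\le\rho\le A^{1/2-\theta},\qquad d\le H. \tag{1}$$
The next three lemmas concern any late table.

**Lemma 5 (Counts).** *For $h\le d$, we have $A/(2D_h^2)\le n_h\lesssim A/D_h^2$.*

**Lemma 6 (Balance).** *For $h<d$, every exit at $(\text{open},h)$ has been played. Their widths lie in $[w_h,(1+2\theta)w_h]$ for some $w_h\asymp D_h$.*

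**Lemma 7 (Waiting).** *Put $L=2\sqrt\chi$. For $h<d$, waiting has width at most $w_h/L$, and $W_h\ge x_h+(\zeta-1)w_h$.*

**(d) Completing the arguments.** Lemmas 6 and 7 make the policies in Theorem 2 wait until the offer is zero. For Theorem 3 we let $D_h$ grow slowly. Lemma 4 then shows that some exit at the next step always stays wide enough to make waiting attractive. Theorem 4 follows by summing Lemma 2 over states and steps.

## 5 Conclusion

The sampling noise of PSQL is part of the policy it has learned, and even a small reduction can lose nearly all the reward. Sampling about once per episode makes the mean policy reliable. This frequency cannot be raised by more than polylogarithmic factors.

Our results leave some questions open. The lower bounds use a number of actions polynomial in $H$ and $\log K$, and we do not settle the two-action case. We do not prove that $A^H$ is the worst possible delay. Finally, Theorem 4 bounds the mean policies on average over episodes, so it does not certify the last table.

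## A Missing proofs from Section 4

We use the events (E1)–(E8) of Appendix B. By (E1), Algorithm 1 satisfies
$$\max_a\big(\widehat Q(a)+\sigma(a)\big)\le\overline V\le\widehat Q(\hat a)+L\sigma(\hat a). \tag{2}$$

After $m\ge1$ plays, a mean is a convex combination of its targets, with weights $\alpha_m^i=\alpha_i\prod_{j=i+1}^m(1-\alpha_j)$. Consecutive weights have ratio $(H+i)/i$, so
$$\max_i\alpha_m^i=\alpha_m\le\frac{H+1}{m+1}. \tag{3}$$

Parts (a) and (b) of Theorem 4 are trivial if $K<10HSA$, so we assume otherwise. Both width schedules then satisfy $\sigma(0)\ge H$.

### A.1 Optimism and the one-step error

**Proof of Lemma 1.** Fix an optimal policy $\pi^*$. With standard widths, put $U=Q^*$. With fast widths, put
$$U_h(s,a)=-\lambda^{-1}\log\mathbb E\,e^{-\lambda G},$$
where $G\in[0,H]$ is the return from playing $a$ at $(s,h)$ and then following $\pi^*$. Hoeffding's lemma gives $U\ge Q^*-\lambda H^2/8$.

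For each $(h,s,a)$, draw its successive outcomes $(r_i,s_i')$ in advance, and let
$$Y_i=r_i+U_{h+1}\big(s_i',\pi^*_{h+1}(s_i')\big)-U_h(s,a),\qquad U_{H+1}=0.$$
Suppose the claim holds at step $h+1$. By (2), the $i$th target is at least $U_h(s,a)+Y_i$. Event (E3) then gives $\widehat Q_h(s,a)\ge U_h(s,a)-\sigma(m)$ after $m\ge1$ plays. An unplayed action has mean $H$. Backward induction proves the first claim.

The offer MDP is deterministic, so $\overline V_{h+1}\ge V^*_{h+1}$ implies $\widehat Q_h\ge Q^*_h$. For Algorithm 1, (2) then gives $\overline V_h\ge V^*_h$. For PSQL\*, exits are optimal in both states, and some exit has positive noise by (E7). The same induction applies. ∎

**Proof of Lemma 2.** Write each term on the left as $(\overline V-\widehat Q(a))+(\widehat Q(a)-z)$, where $a$ is the played action and $z$ is its target.

For the first part we adapt the action mismatch argument of Agrawal et al. (2025). On either side of the coin,
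$$\widehat Q(\hat a)-L\sigma(\hat a)\le\widehat Q(a)+L\sigma(a).$$
By (2), $\overline V-\widehat Q(a)\le2L\sigma(\hat a)+L\sigma(a)$.

Let $u=\widehat Q(\hat a)+\sigma(\hat a)$. On heads with $\xi_{\hat a}\ge2$, the winning sample is at least $u+\sigma(\hat a)$ and at most $u+L\sigma(a)$. Hence $\sigma(\hat a)\le L\sigma(a)$ on that event. By (E2),
$$\varepsilon\Phi(-2)\sum\sigma(\hat a)\le2L\sum\sigma_{k,h}+2\chi\sigma(0),$$
where $\Phi$ is the standard normal distribution function. The first visit contributes $\sigma(0)$ to $\sum\sigma_{k,h}$. The first parts therefore sum to $O(\chi^{3/2}/\varepsilon)\sum\sigma_{k,h}$. For PSQL\* this is immediate, since $|\overline V-\widehat Q(a)|\le L\sigma(a)$.

For the second part, fix an action played $N\ge1$ times. Let $Q_m$ be its mean after $m$ plays, and put $q_m=Q_m-U_h(s,a)$. Since $Q_{m-1}-z_m=(q_{m-1}-q_m)/\alpha_m$, summation by parts gives
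$$\sum_{m=1}^N(Q_{m-1}-z_m)=\frac{Hq_0+\sum_{m<N}q_m-(H+N)q_N}{H+1}.$$
We have $q_0\le H\le\sigma(0)$, $-q_N\le\sigma(N)$ and $(H+N)/(H+1)\le N$. The right side is thus at most
$$2\sum_{m<N}\sigma(m)+\frac1{H+1}\sum_{m<N}q_m.$$
Sum over actions and use $\widehat Q(a)\le\overline V+L\sigma(a)$. ∎

### A.2 Error bounds on the offer MDP

Here $U=Q^*$ and $Q^*_h(s_{k,h},a_{k,h})\ge G_{k,h}$. Over the visits to any $(s,h)$, Lemma 2 gives
$$\sum(\overline V_{k,h}-G_{k,h})\le\Big(1+\frac1H\Big)\Big[\Lambda\sum\sigma_{k,h}+\sum(\overline V_{k,h+1}-G_{k,h+1})\Big]. \tag{4}$$
All terms are nonnegative. Also, the widths of $m$ plays spread over $b$ actions sum to at most $2\sigma\sqrt{bm}$.

**Proof of Lemma 3.** Returns from the closed state are zero. Unrolling (4) shows that, at each step, the sum of $\overline V$ over all visits to the closed state is $\lesssim\sqrt{AK}$. By (3), an action there with count $m$ satisfies
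$$\widehat Q+L\sigma(m)\lesssim\frac{\sqrt{AK}}{m+1}. \tag{5}$$

Fix a step. Let $b$ be its least-played action at the end of the warm-up, with count $m_0$. By (E5), there were $\gtrsim K$ warm-up episodes with heads and $\xi_b\ge2$. In each of them the winning sample was at least $\sigma(m_0)$. By (5), the played action then had count $m$ with $m+1\lesssim\sqrt{AK(m_0+1)}$.

Each action is played at each count at most once. Therefore $K\lesssim A\sqrt{AK(m_0+1)}$, which gives $m_0+1\gtrsim K/A^3$. Applying (5) again, $\overline V\lesssim A^{7/2}/\sqrt K$ at all later times. This is at most $\beta$ for large $C$. ∎

**Proof of Lemma 4.** An episode counted in $E_j$ has return $x_j$, and $\overline V_{k,i}\ge x_i$. This proves the first inequality. By (4) and Lemma 3,
$$F_j\le\Big(1+\frac1H\Big)\Big[2\Lambda\sigma\big(\sqrt{AE_j}+\sqrt{n_j}\big)+\beta E_j+F_{j+1}\Big].$$
Unrolling gives
$$F_i\le e\Big[2\Lambda\sigma\sqrt A\sum_{j\ge i}\sqrt{E_j}+2\Lambda\sigma H\sqrt{n_i}+\beta n_i\Big].$$
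Now $\beta n_i\le\sqrt{n_i}\le\sum_{j\ge i}\sqrt{E_j}$ and $H+1\le\sqrt A$. This proves the second inequality. The third is Cauchy–Schwarz. ∎

The targets of waiting at step $h-1$ are exactly the $n_h$ values $\overline V_{k,h}$ at the open state. Their excesses over $x_h$ are nonnegative and sum to at most $F_h$. By (3) and Lemma 4,
$$W_{h-1}+L\sigma(n_h)-x_h\lesssim\sqrt{A/(n_h+1)}. \tag{6}$$
This also holds when $n_h=0$.

### A.3 Proof of Theorem 2

We first check that (1) can be met. Put $\rho_0=A^{1/2-\theta}$. For $H\ge2/\eta$,
$$\rho_0<\sqrt{n/A}\le\sqrt K\le\rho_0^{H-1}.$$
Let $d-1$ be the least integer with $\rho_0^{d-1}\ge\sqrt{n/A}$, and define $\rho$ by $\rho^{d-1}=\sqrt{n/A}$. Then $3\le d\le H$ and $A^{1/5}\le\sqrt{\rho_0}\le\rho\le\rho_0$.

**Proof of Lemma 5.** For $h=1$, use $n/2\le n_1\le n$.

For the upper bound at $2\le h\le d$, consider the last play of wait at step $h-1$. Its count was $n_h-1$, and its sample was at least $x_{h-1}$ by (E7). Thus (6) gives
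$$D_h/2\le D_h-D_{h-1}\lesssim\sqrt{A/n_h}.$$

We prove the lower bound by induction. Let $h<d$ and suppose that $n_{h+1}\le A/D_{h+1}^2$. At every visit to step $h+1$, the least-played half of the exits had counts at most $3/D_{h+1}^2$. Their widths were therefore at least $2D_{h+1}$. By (2) or (E7), every target of waiting at step $h$ was at least $x_{h+1}+2D_{h+1}\ge x_h+D_{h+1}$. Hence $W_h\ge x_h+D_{h+1}$ at all times so far.

For PSQL, $\overline V_{k,h}\ge W_h$ at every visit. For PSQL\*, this holds whenever $\xi_{\rm wait}\ge0$, which by (E6) happens at least $n_h/4-\chi\ge n_h/8$ times. In both cases,
$$n_hD_{h+1}/8\le F_h\le B\sqrt{Hn_h}.$$
So $n_h\lesssim\rho^{-2}A/D_h^2$, which contradicts the induction hypothesis for large $C$. ∎

**Proof of Lemma 6.** Fix two exits $i,j$ at step $h$, with counts $N_i,N_j$. Call a visit *lopsided* if
$$\sigma(i)\ge(1+\theta)\sigma(j),\qquad \widehat Q(i)\ge x_h,\qquad \widehat Q(j)\le x_h+\beta.$$
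At such a visit, let $X$ indicate that $j$ is played with $\sigma(j)\xi_j\ge\beta/\theta$. Let $X'$ indicate that $i$ is played. We claim that, given the past,
$$\mathbb E X\le\mathbb E X'. \tag{7}$$

If $X=1$, then
$$\widehat Q(i)+\sigma(i)\xi_j\ge\widehat Q(j)+\sigma(j)\xi_j\ge\widehat Q(i)+\sigma(i)\xi_i.$$
In particular, $\xi_j\ge\xi_i$. Exchanging these two noises makes the sample of $i$ at least the old winning sample, and does not raise the sample of $j$. So $i$ wins after the exchange, apart from ties of probability zero. The exchange preserves the law of the noise, which proves (7).

On the good event, the first condition for being lopsided implies the other two, because it forces $j$ to have been played. By (E7), every winning sample is at least $x_h+A\beta$. So every play of $j$ at a lopsided visit has $X=1$. Applying (E8) to the visits after the last one that was not lopsided gives
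$$N_j+1\le(1+3\theta)(N_i+1)+1+6\chi/\theta. \tag{8}$$

By Lemma 5, $n_{h+1}\le n_h/2$. The average exit count is therefore $\asymp D_h^{-2}\ge\rho^2$. Take $j$ to be the most-played exit. For large $C$, the additive term $1+6\chi/\theta$ is at most $\theta(N_j+1)/2$. Then (8) gives $N_j+1\le(1+4\theta)(N_i+1)$ for every $i$. Take $w_h=\sigma(j)$. ∎

**Proof of Lemma 7.** Waiting has count $m=n_{h+1}\ge A/(2D_{h+1}^2)$. When it was last played, all exits had width at least $w_h$. By (E7), its mean was then at least $x_h+\zeta w_h-L\sigma(m-1)$. The target of that play was at least $x_{h+1}\ge x_h-D_{h+1}$. Hence
$$W_h\ge x_h+\zeta w_h-L\sigma(m-1)-\alpha_m(\zeta w_h+D_{h+1}).$$
Both subtracted terms are
$$\lesssim D_{h+1}/\sqrt A\le A^{-\theta}D_h\lesssim A^{-\theta}w_h.$$
For large $C$, their sum is at most $w_h$. This proves both claims. ∎

**Proof of the theorem.** Put $t_0=(1-5\theta)\sqrt{2\log A}$ and fix $h<d$. For an exit and any $t\le t_0$, Lemma 6 gives
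$$\widehat Q+t\sigma\le x_h+\big(1+(1-3\theta)\sqrt{2\log A}\big)w_h.$$
For waiting and any $t'\ge-L$, Lemma 7 gives
$$\widehat Q+t'\sigma\ge x_h+(\zeta-2)w_h.$$
The second bound exceeds the first once $2\theta\sqrt{2\log A}>3$.

Thus the policy in (a) waits when $0\le t\le t_0$. Waiting has the largest mean and the strictly smallest width, so it is also selected for every $t<0$ and by the policy in (b). These policies reach step $d$, where the offers have fallen to zero.

For (c), all of the at most $HA$ noises in an episode have absolute value at most $(1+\theta)\sqrt{2\log A}$, except with probability $HA^{-2\theta}\le\eta$. On that event $|\tau\xi_a|\le t_0\le L$, and the policy again waits until step $d$.

Finally, Lemma 4 bounds the learner's total shortfall from $x_1$ by $B\sqrt{Hn}$. Its average shortfall from $1$ in the late episodes is therefore $\lesssim\sqrt{A/n}\le A^{-1/2}$. This is at most $\eta$ for large $C$. ∎

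### A.4 Proof of Theorem 3

Let $\kappa=\varepsilon/(4C_1\chi^4)$, where the absolute constant $C_1\ge1$ is fixed below. Put
$$D_h=(1+\kappa)^{h-H+1}\quad(h\le H-1),\qquad D_H=1.$$
For large $C$, the hypothesis $\varepsilon H\ge C\chi^5$ gives $D_1\le1/K$.

**Few episodes reach a given step.** We show by induction that
$$n_j\le\frac{625B^2\chi}{\kappa D_j^2}\qquad(j\le H-1). \tag{9}$$
Let $b=\lceil1/\kappa\rceil$, so that $2\le(1+\kappa)^b\le6$. If $j\le b$, then $D_j\le6/K$ and (9) is trivial.

Otherwise let $i=j-b$, so that $D_j/6\le D_i\le D_j/2$. For $l>i$,
$$B\sqrt{E_l}\le\frac{E_l(D_l-D_i)}2+\frac{B^2}{2(D_l-D_i)}.$$
Since $D_l-D_i\ge\kappa(\min\{l,H-1\}-i)D_i$,
$$\sum_{l>i}\frac1{D_l-D_i}\le\frac{2+\log H}{\kappa D_i}\le\frac{6\chi}{\kappa D_j}.$$
Substituting these bounds into Lemma 4 gives
$$\frac{n_jD_j}2\le\sum_{l>i}E_l(D_l-D_i)\le2B\sqrt{n_i}+\frac{6B^2\chi}{\kappa D_j}\le\frac{306B^2\chi}{\kappa D_j}.$$
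The last step uses (9) for $i$. This proves (9).

**Waiting stays attractive.** We show by backward induction that $W_h>x_h+\beta$ at all times, for every $h\le H-1$. The initial mean $H$ satisfies this, so it suffices to check the targets. At $h=H-1$, every target is at least $\sigma(n)>\beta$, and $x_{H-1}=0$.

Suppose the claim holds at step $h+1\le H-1$. On tails, an exit can then be chosen at that step only if it has never been played. By (E6),
$$E_{h+1}\le2\varepsilon n_{h+1}+\chi+A.$$
By (9), the least-played exit there has a final count $m$ with
$$m+1\le4+\frac{3\varepsilon n_{h+1}}A\le\frac{C_1\sigma^2\chi^4}{\varepsilon\kappa D_{h+1}^2}.$$
This fixes $C_1$, which depends only on $C_0$. The width $w$ of that exit therefore always satisfies
$$w\ge2\kappa D_{h+1}\ge2(x_h-x_{h+1}),\qquad w\ge A\beta>2\beta.$$
By (2), every target of waiting at step $h$ is at least $x_{h+1}+w>x_h+\beta$. The induction is complete.

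**Every exit has been tried.** Suppose an exit at $(\text{open},h)$ is unplayed. By (2), all values $\overline V_{k,h}$ at the open state so far are at least $H$. Then $W_{h-1}\ge H$ at all times so far, and repeating the argument gives $\overline V_{k,1}\ge H$ in every episode that started open. Lemma 4 yields $n_1\le F_1\le B\sqrt{Hn_1}$, so $n_1\lesssim A$. This is impossible for a late table, where $n_1\ge A^2/2$.

Thus all exits in a late table have mean at most $x_h+\beta$. The mean policy waits through step $H-1$ and earns zero. ∎

### A.5 Proof of Theorem 4

With probability $(1-\varepsilon)^H$, every coin in episode $k$ shows tails and the learner follows $g_k$. Under any other pattern of coins, its value is at most $V^*_1$. This proves the first assertion. For $\varepsilon=1/H$, the factor $(1-\varepsilon)^H$ is at least $1/4$.

In the rest of the proof, read $\lambda$ as $0$ for standard widths. At every step, $\sum_k\sigma_{k,h}\le\Sigma$, where
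$$\Sigma=2\sigma\sqrt{SAK}\quad\text{(standard)},\qquad \Sigma=SA(H+1)\chi^2/\lambda\quad\text{(fast)}.$$
Put $Z_h=\sum_{k=1}^K(\overline V_{k,h}-G_{k,h})$. Sum Lemma 2 over states, and use Lemma 1 and (E4):
$$Z_h-Z_{h+1}\le\Lambda\Sigma+\frac{Z_h+H\sqrt{K\chi}+K\lambda H^2/8}{H+1}.$$
Unrolling from $Z_{H+1}=0$ gives
$$Z_1\le e\big(H\Lambda\Sigma+H\sqrt{K\chi}+K\lambda H^2/8\big).$$
Lemma 1 also gives $\overline V_{k,1}\ge V_1^*(s_{k,1})-\lambda H^2/8$. Together with (E4), this yields
$$\mathrm{Reg}(K)=O\big(H\Lambda\Sigma+H\sqrt{K\chi}+K\lambda H^2\big).$$

With standard widths, this is $\tilde O(\varepsilon^{-1}H^{5/2}\sqrt{SAK})$. With fast widths and $\varepsilon=1/H$, it is $\tilde O(H^3SA/\lambda+K\lambda H^2)=\tilde O(H^{5/2}\sqrt{SAK})$. Substitute $T=KH$. ∎

## B Concentration results

Let $X_k\in[0,1]$ be adapted, with conditional means $\mu_k$. Each of the following holds for all partial sums simultaneously, with probability at least $1-e^{-\chi}$:
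$$\sum\mu_k\le2\sum X_k+2\chi,\qquad \sum X_k\le2\sum\mu_k+\chi. \tag{10}$$
Both follow from Ville's inequality, using the conditional bounds $\mathbb Ee^{-X_k}\le e^{-\mu_k/2}$ and $\mathbb Ee^{X_k}\le e^{2\mu_k}$.

**Events used throughout.**

**(E1)** Every standard Gaussian drawn has absolute value at most $L$, and every $M$ is at least $1$. The failure probability is at most $T(A+J)e^{-2\chi}+T\Phi(1)^J\le3Te^{-\chi}$.

**(E2)** For each $(s,h)$, the first bound in (10) holds along its visits for the variables $\sigma(\hat a)\mathbf 1\{\text{heads},\ \xi_{\hat a}\ge2\}/\sigma(0)$.

**Events used for Theorem 4.**

**(E3)** For every $(h,s,a)$ and $1\le m\le K$, we have $\sum_i\alpha_m^iY_i\ge-\sigma(m)$. Each such inequality fails with probability at most $e^{-\chi}$, as follows.

- With standard widths, the $Y_i$ are independent, centered, and have range at most $H$. Also $\sum_i(\alpha_m^i)^2\le\alpha_m$. Hoeffding's inequality bounds the probability by $\exp(-64\log(KH/\delta))\le e^{-\chi}$.
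- With fast widths, $\mathbb Ee^{-\lambda Y_i}=1$. Since $\alpha_m^i/\alpha_m\le1$, Jensen's inequality and independence give $\mathbb E\exp(-\frac{\lambda}{\alpha_m}\sum_i\alpha_m^iY_i)\le1$. Apply Markov's inequality and $\sigma(m)\ge\alpha_m\chi/\lambda$.

**(E4)** The sums $\sum_k(G_{k,h}-Q_h^*(s_{k,h},a_{k,h}))$, for each $h$, and the sum $\sum_k(G_{k,1}-V_1^{\pi_k}(s_{k,1}))$ are at most $H\sqrt{K\chi}$. Their terms have nonpositive conditional means and range at most $H$, so the Azuma–Hoeffding inequality applies.

**Events used for Theorems 2 and 3.**

**(E5)** For each step and action $b$, at least $\varepsilon\Phi(-2)K/4-\chi$ warm-up episodes have heads and $\xi_b\ge2$. This follows from (10).

**(E6)** At all times, the $n_h$ visits to $(\text{open},h)$ include at most $2\varepsilon n_h+\chi$ heads and at least $n_h/4-\chi$ visits with $\xi_{\rm wait}\ge0$. This also follows from (10).

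**Events used only for Theorem 2.**

**(E7)** At every step of every episode, one of the $\lceil(A-1)/2\rceil$ least-played exits has $\xi_a\ge\zeta$. This set is determined by the past, and $\Phi(-\zeta)\ge A^{\theta-1}/(6\zeta)$. Each failure has probability at most $\exp(-A^\theta/(24\zeta))\le e^{-\chi}$, for large $C$.

**(E8)** For every step, ordered pair of exits, and interval of episodes, the lopsided visits satisfy
$$\sum X\le(1+3\theta)\sum X'+6\chi/\theta.$$
Indeed, $XX'=0$, so (7) gives $\mathbb E[(1+\theta)^X(1-\theta)^{X'}]\le1$. Apply Ville's inequality at level $e^{3\chi}$ from each starting episode, and use $\log(1+\theta)\ge\theta/(1+\theta)$ and $-\log(1-\theta)\le\theta/(1-\theta)$. The total failure probability is at most $TA^2e^{-3\chi}\le e^{-\chi}$.

Event (E1) fails with probability at most $3\delta/10$. Each of the others fails with probability at most $SATe^{-\chi}=\delta/10$, except (E4), for which $2\delta/10$ suffices. The events needed for any one theorem therefore hold together with probability at least $1-\delta$.
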